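# Uniform convergence at an order-optimal rate in the parallel solution of a set of global optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the simultaneous solution of $q$ Lipschitz global optimization problems on $p$ processors. The algorithm of Barkalov and Strongin is modified so that the processors are apportioned among the search intervals. Suppose that the estimates of the Hölder constants have stabilized at values satisfying the usual convergence condition. Then, for all $p$ and $q$, the intervals containing the global minimizers keep their lengths within a factor 2 of one another once each has been divided. The common accuracy is bounded by an explicit recursion in the volumes of the near-optimal sets. For known Lipschitz constants this holds from the start. In that case no deterministic algorithm is faster, in the worst case over sets of problems with comparable volumes, by more than a factor depending on the dimension. For the original algorithm, under the convergence condition, we find the exact uniformity constant for $p=1$. We show that its parallel form need not converge uniformly, and that it does so if one function is flat at a global minimizer.

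**Keywords** global optimization · Peano curves · uniform convergence · parallel computing · lower complexity bounds

## 1 Introduction

We consider a series of problems

$$\varphi_a^*=\min\{\varphi_a(y):y\in D\},\qquad D=[0,1]^N,\quad 1\le a\le q,\tag{1}$$

where $\varphi_a$ is Lipschitz with constant $L_a>0$ in the maximum norm $\|\cdot\|$. The functions are available only through their values. One evaluation is called a *trial*, and $p$ trials can be made in one iteration. Since the computation may be interrupted, all the problems should have about the same accuracy at every moment.

Barkalov and Strongin [1] called this property uniform convergence. They reduce the problems to one dimension by a Peano curve [2,3] and let the intervals of all problems compete for trials. Their main result [1, Theorem 3] concerns $p=1$. Its proof compares two intervals containing global minimizers, at a late step when one of them receives a trial. The ratio of their sizes is bounded by $((r+1)/(r-1))^2$, where $r$ is the parameter of the method. The argument takes the best trial points to be ends of these intervals, and it gives no rate of convergence. The parallel case is asserted without proof [1, Remark 5]. The scheme was extended to constrained problems in [4].

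Rates are known for a single problem and a single processor. Bounds in terms of near-optimal sets go back to [5–7]. Bachoc, Cesari and Gerchinovitz [8] expressed the cost of a certified solution by an integral, up to a logarithm that was removed by Zhao [9]. Parallel search was studied for unimodal functions in [10]. For noisy observations with a limited number of batches, it was studied in [11,12] under power-type assumptions on the near-optimal sets. These works do not determine the number of iterations for a given $p$ and arbitrary near-optimal sets.

Under a convergence condition of the type used in [1], and once its estimates have stabilized, the algorithm proposed here provides:

- two-sided uniform convergence with an absolute constant, for all $p$ and $q$, with all processors loaded (Theorem 1);
- an explicit rate common to all problems (Theorem 1), whose order no deterministic algorithm can improve in the worst case (Theorem 2).

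Section 2 recalls the algorithm of [1], and Section 3 describes the modification. Section 4 contains the two main theorems. Section 5 proves positive and negative results on the original algorithm. Section 6 evaluates the rate for model problems, and Section 7 sums up.

## 2 Global search algorithm

We use the exact Peano curve $y:[0,1]\to D$ of [2,3], with $y(x)=x$ for $N=1$. For every $m$ it matches the $2^{mN}$ equal subintervals of $[0,1]$ with the dyadic cubes of side $2^{-m}$, consecutive intervals going to adjacent cubes. Hence it preserves Lebesgue measure, and $\|y(x')-y(x'')\|\le4|x'-x''|^{1/N}$. Put $f_a(x)=\varphi_a(y(x))$, and let $H_a\le4L_a$ be the least Hölder constant of $f_a$ with exponent $1/N$.

Each problem starts with trials at $0$ and $1$, which we regard as iteration $0$. An *interval* $I=[x',x'']$ is bounded by consecutive trial points of one problem. We denote its length by $|I|$ and the values at its ends by $z',z''$, and we put $\Delta(I)=|I|^{1/N}$. The least value found so far in problem $a$ is $z_a^*$.

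Fix $r>1$. An iteration of the parallel global search algorithm (PGSA) of [1], applied to the series (1), consists of the following rules.

1. Let $\mu_a$ be the largest divided difference $|z''-z'|/\Delta(I)$ in problem $a$. If all of them vanish, let $\mu_a=1$.

2. For each interval of each problem compute the *characteristic*
$$R(I)=\Delta(I)+\frac{(z''-z')^2}{(r\mu_a)^2\Delta(I)}-\frac{2(z'+z''-2z_a^*)}{r\mu_a}.\tag{2}$$

3. Choose the $p$ intervals with the largest characteristics, or all intervals if there are fewer than $p$.

4. In each chosen interval make a trial at
$$x=\frac{x'+x''}{2}-\frac{\operatorname{sign}(z''-z')}{2r}\left(\frac{|z''-z'|}{\mu_a}\right)^N.\tag{3}$$

Put $\beta=(r-1)/(2r)$ and $\theta=1-\beta$. Both parts produced by (3) have lengths between $\beta|I|$ and $\theta|I|$. With $\eta=|z''-z'|/(r\mu_a\Delta(I))\le1/r$, formula (2) becomes

$$R(I)=(1-\eta)^2\Delta(I)-\frac{4(\min\{z',z''\}-z_a^*)}{r\mu_a}.\tag{4}$$

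Call an interval *optimal* if it contains a global minimizer of its function $f_a$. Let $\delta_n$ be the largest $\Delta(I)$ over the optimal intervals of all problems after iteration $n$. This sequence does not increase, and it bounds the error in the whole series. Indeed, each global minimizer of each $\varphi_a$ lies within $4\delta_n$ of a trial point of that problem, so

$$z_a^*-\varphi_a^*\le4L_a\delta_n.\tag{5}$$

Our convergence condition is that, for some $\kappa\in(0,1)$ and some $n_0$,

$$2^{2-1/N}H_a\le(1-\kappa)\,r\mu_a\quad\text{for all }a,\text{ after every iteration }n\ge n_0.\tag{6}$$

Condition (11) of [1] is the inequality $r\mu_a>2^{2-1/N}H_a$ with an upper bound in place of $H_a$. If the estimates do not decrease, its validity at one step implies (6). Otherwise (6) asks that it persist with a margin.

The following lemma applies to both algorithms of this paper. Its second statement is the classical estimate from [2].

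**Lemma 1 (on the characteristics)** *Suppose that $\mu_a$ is at least every current divided difference of problem $a$, and that $\mu_a\le8L_a$ unless they all vanish. Then, after iteration $n$:*

1. *$R(I)\le\Delta(I)$ for every interval, and each problem has an interval with $R(I)>0$.*
2. *If (6) holds and $n\ge n_0$, then $R(I)\ge\kappa\Delta(I)$ for every optimal interval.*
3. *If $R(I)>0$, then $f_a-\varphi_a^*\le L_a\big((2r+4)\Delta(I)+4\delta_n\big)$ on $I$.*

*Proof.* Statement 1 follows from (4), taking for its second part an interval adjacent to the best trial point.

If $x^*\in I$ is a global minimizer, concavity of $t^{1/N}$ gives
$$z'+z''-2z_a^*\le H_a\big((x^*-x')^{1/N}+(x''-x^*)^{1/N}\big)\le2^{1-1/N}H_a\Delta(I).$$
Substitution in (2) proves statement 2.

If $R(I)>0$, then (4) gives $\min\{z',z''\}-z_a^*\le2rL_a\Delta(I)$; this is trivial when all the values coincide. On $I$ we have $f_a\le\min\{z',z''\}+4L_a\Delta(I)$. Together with (5), these inequalities prove statement 3. ∎

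## 3 An algorithm with apportionment of the processors

PGSA gives an interval at most one trial per iteration. When $p$ is large, a lagging problem therefore cannot catch up, while the spare processors advance problems that are already ahead. The apportioning global search algorithm (AGSA) removes this restriction. Its rules are as follows.

1. Let $\mu_a$ be the least integer power of 2 that is at least every divided difference seen so far in problem $a$. If all of them vanish, let $\mu_a=1$.

2. Compute the characteristics (2). Call an interval *active* if $R(I)>0$.

3. Among the quotients $|I|/m$, where $I$ is active and $m=1,2,\dots$, select the $p$ largest, breaking ties arbitrarily. Let $m_I$ be the number of selected quotients belonging to $I$.

4. Make $m_I$ trials in $I$, dividing it into $m_I+1$ equal parts.

Rule 3 is the Jefferson–D'Hondt apportionment method [13]. Uniform refinement of the region not yet discarded is familiar from elimination methods such as [11]. By Lemma 1 active intervals always exist, so every iteration makes exactly $p$ trials.

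After the first nonzero difference has appeared, $\mu_a$ is a nondecreasing power of 2 below $2H_a$. It thus changes only finitely often. **For AGSA we always take $n_0$ so large that the estimates are constant for $n\ge n_0$.** Condition (6) then says just that the final estimates satisfy $r\mu_a>2^{2-1/N}H_a$. If the $L_a$ are known, we replace rule 1 by $\mu_a=4L_a$ and take $r=4$. Then (6) holds with $n_0=0$.

The rate will be expressed through the *volume function* of the series,

$$V(t)=\sum_{a=1}^q\operatorname{vol}\{y\in D:\varphi_a(y)-\varphi_a^*\le L_at\}.$$

It is nondecreasing, and the Lipschitz condition gives

$$q\min\{1,t\}^N\le V(t)\le q.\tag{7}$$

Put $U(s)=V(s^{-1/N})$ and $U(0)=q$, so that $U$ is nonincreasing. Define

$$\sigma_0=0,\qquad\sigma_{k+1}=\sigma_k+\frac{p}{U(\sigma_k)},\qquad\varepsilon_k=\sigma_k^{-1/N},\qquad T(\varepsilon)=\min\{k\ge1:\varepsilon_k\le\varepsilon\}.\tag{8}$$

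One may think of $\sigma_k$ as the density of trials obtained when each iteration spreads $p$ trials evenly over the current near-optimal sets. The algorithm does not use $V$.

*Remark 1.* Let two volume functions satisfy $V'\le KV$ with an integer $K$. Then $\sigma'_{Kk}\ge\sigma_k$, and hence $T'\le KT$. Indeed, once $\sigma'$ has reached $\sigma_k$, each step increases it by at least $p/(KU(\sigma_k))$.

## 4 Uniform convergence and its rate

**Theorem 1 (on the uniform convergence)** *Let $p$ and $q$ be arbitrary, and let AGSA satisfy (6), with estimates that are constant for $n\ge n_0$.*

1. *If $I$ is optimal after iteration $n$, and $J$ is any interval created in iterations $n_0+1,\dots,n$, then $|I|\le2|J|$. Consequently, any two optimal intervals present at the same time satisfy*
$$\tfrac12\le|I|/|J|\le2\tag{9}$$
*as soon as the optimal intervals present after iteration $n_0$ have been divided. If $n_0=0$, then (9) holds at all times.*

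2. *If $p=1$, the interval chosen at any iteration after $n_0$ is at least as long as every optimal interval of every problem.*

3. *Let $C=\lceil8(2r+8)^N\rceil$. Then $4\delta_{n_0+Ck}\le\varepsilon_k$ for all $k\ge1$. Thus, after $n_0+Ck$ iterations, every global minimizer of every problem is within $\varepsilon_k$ of a trial point, and $z_a^*-\varphi_a^*\le L_a\varepsilon_k$ for all $a$.*

*Proof.* Let $n\ge n_0$. The estimates are constant and the $z_a^*$ do not increase. Hence an inactive interval stays inactive and is never divided. Let $\ell_n$ be the greatest length of an active interval after iteration $n$. Optimal intervals are active by Lemma 1, so $\delta_n^N\le\ell_n$. This proves statement 2.

Let $\lambda$ be the smallest quotient selected at iteration $n+1$. Every active $I$ satisfies $|I|/(m_I+1)\le\lambda$. If $m_I\ge1$, then also $|I|/(m_I+1)\ge|I|/(2m_I)\ge\lambda/2$. Therefore $\ell_{n+1}\le\lambda\le\ell_n$, and each new interval has length at least $\ell_{n+1}/2$. It follows that

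$$|J|\ge\ell_n/2\quad\text{for every }J\text{ created in iterations }n_0+1,\dots,n.\tag{10}$$

This proves statement 1. For $n_0=0$ it remains only to note that the initial intervals have length 1.

Put $B=2r+8$ and $s_n=1/(B^N\ell_n)$, a nondecreasing sequence. By Lemma 1 and preservation of measure, the intervals active after iteration $n$ have total length at most $V(B\ell_n^{1/N})=U(s_n)$. The $hp$ trials of the next $h$ iterations fall inside these intervals. After iteration $n+h$ they are the right ends of $hp$ nonoverlapping new intervals. By (10), $hp\,\ell_{n+h}/2\le U(s_n)$, that is,

$$s_{n+h}\ge\frac{hp}{2B^NU(s_n)}.\tag{11}$$

Let $k_0=0$, and let $k_{i+1}$ be the least $k>k_i$ with $\sigma_k\ge2\sigma_{k_i}$. We claim that $s_{n_0+Ck_i}\ge2\sigma_{k_i}$. This is clear for $i=0$. If it holds for $i$, then

$$s_{n_0+Ck_i}\ge\sigma_k\qquad(k_i\le k<k_{i+1}).\tag{12}$$

Now (11) with $h=C(k_{i+1}-k_i)$ gives
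$$s_{n_0+Ck_{i+1}}\ge4\sum_{k=k_i}^{k_{i+1}-1}\frac p{U(\sigma_k)}=4(\sigma_{k_{i+1}}-\sigma_{k_i})\ge2\sigma_{k_{i+1}},$$
which proves the claim. By (12), $s_{n_0+Ck}\ge\sigma_k$ for every $k$. Hence $B\delta_{n_0+Ck}\le\varepsilon_k$, and statement 3 follows. ∎

*Remark 2.* Statement 2 is the comparison made in [1, Theorem 3], with $1$ in place of $((r+1)/(r-1))^2$. For $p<q$, no way of placing the trials gives (9) at all times with a constant below 2. For constant functions all intervals are optimal, and the first iteration divides one unit interval while leaving another intact.

We next show that the rate cannot be improved. The competing algorithm may know $V$ and the $L_a$, and it need not use a Peano curve.

**Theorem 2 (on the best possible rate)** *Let $V$ be the volume function of any series (1), and let $A=16\cdot10^N$. Consider any $n\ge1$ and any deterministic algorithm making at most $p$ trials per iteration. There is a series $\psi_1,\dots,\psi_q$, with the same constants $L_a$ and with volume function at most $3\cdot5^NV$, such that for some $a$ every trial point $y$ of problem $a$ in the first $n$ iterations satisfies*
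$$\psi_a(y)-\psi_a^*>L_a\varepsilon_{An}.$$
*In particular, all these points are farther than $\varepsilon_{An}$ from every global minimizer of $\psi_a$.*

*Proof.* Take one copy of $D$ for each problem, and put $b=2^N$. A *cell of level $j$* is a closed dyadic cube of side $2^{-j}$ in one of the copies. Its volume is $b^{-j}$.

Let $v_j$ be the least number of the form $q2^{-e}$, $e=0,1,\dots$, that is at least $V(2^{-j})$. By (7), $v_0=q$ and $v_jb^j$ is an integer. Also $v_j<2V(2^{-j})$, and either $v_{j+1}=v_j$ or $v_{j+1}\le v_j/2$. Let $j^*\ge0$ be the least integer with $b^{j^*}\ge\sigma_{An}$.

*Step 1: a level for each iteration.* We define $0=j_0\le j_1\le\dots$ in blocks. Suppose that $k=0$ or a block has ended at $k$, and that $j_k\le j^*$. Put
$$v=v_{j_k},\qquad j^+=\max\{j\le j^*:v_j=v\},\qquad M=16\cdot5^Np/v,\qquad h=\lfloor b^{j^+}/M\rfloor.$$
The next block consists of $j_{k+1}=\dots=j_{k+h}=j^+$ and of $j_{k+h+1}$, defined as the least $j>j^+$ with $b^j\ge M$. We stop when a level exceeds $j^*$, which happens because each block raises the level. With $c_i=5^Np\,b^{-j_i}$ we have

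$$\sum_{i=k+1}^{k+h+1}c_i\le\frac{2\cdot5^Np}{M}=\frac v8,\qquad b^{j_{k+h+1}}\le b\max\{b^{j^+},M\}\le\frac{A(h+1)p}{v}.\tag{13}$$

The inequality $U(\sigma_{Ak})\le v_{j_k}$ holds for $k=0$. If it holds at the start of a block, then (8) and (13) give $\sigma_{A(k+h+1)}\ge b^{j_{k+h+1}}$, so it also holds at the end. For the last index $n'$ we obtain $\sigma_{An'}>b^{j^*}\ge\sigma_{An}$. Hence $n'>n$, and $j_1,\dots,j_n\le j^*$.

*Step 2: sets avoiding the trials.* After iteration $i\le n$ we keep sets $E_0\supset E_1\supset\dots\supset E_{j_i}$, where $E_j$ is a union of cells of level $j$ with total volume at most $v_j$. Initially $E_0$ consists of all the copies. Let $w_i$ be the volume of $E_{j_i}$ after iteration $i$.

When the algorithm names the points of iteration $i$, call a cell of level $j_i$ *spoiled* if its distance from one of these points in the same copy is less than $2^{1-j_i}$. A point spoils at most $5^N$ cells, so the spoiled volume is at most $c_i$.

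For $j=j_{i-1}+1,\dots,j_i$ in turn, form $E_j$ from the level-$j$ cells of $E_{j-1}$ with the smallest spoiled fractions, up to total volume $\min\{\operatorname{vol}E_{j-1},v_j\}$. This does not increase the spoiled fraction of the set. Then delete the spoiled cells from $E_{j_i}$. Consequently,
$$w_i\ge(1-c_i/w_{i-1})\min\{w_{i-1},v_{j_i}\}.$$

Suppose that a block starts with $w_k\ge3v/4$, as the first one does. During its first $h$ iterations $w_i\ge w_{i-1}-c_i$, so $w_i\ge5v/8$ by (13). If its last iteration $i$ is among the first $n$, then $j^+<j_i\le j^*$. Thus $v_{j_i}\le v/2$ and $w_i\ge\frac45v_{j_i}$, so the next block starts in the same way. Therefore $w_i>0$ for all $i\le n$.

*Step 3: the functions and the answers.* We shall put
$$\psi_a(y)=L_a\sup_{j\ge0}\min\{2^{1-j},\operatorname{dist}(y,F_j^a)\}\tag{14}$$
for nested nonempty closed sets $F_j^a\subset D$. Call problem $a$ *open* after iteration $i$ if $E_{j_i}$ meets its copy. In that case $F_j^a$, $j\le j_i$, is the part of $E_j$ in this copy.

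If the problem ceases to be open at iteration $i$, keep its sets $F_j^a$, $j\le j_{i-1}$, as they were before this iteration. Choose a point $y_a$ in the last of them, and put $F_j^a=\{y_a\}$ for all larger $j$. Then $\psi_a$ is fully defined, and it supplies the answers at this and all later iterations. The problems still open after iteration $n$ are completed in the same way, from their final sets.

A trial $y$ of iteration $i$ in a problem that remains open is answered by (14) restricted to $j\le j_i$. This answer agrees with the final function. The sets with $j<j_i$ never change again. The term with $j=j_i$ equals $2^{1-j_i}$ and keeps this value when its set shrinks. All later terms are smaller.

Each $\psi_a$ is nonnegative and $L_a$-Lipschitz, and it vanishes at $y_a$. Let $2^{-j}\le t<2^{1-j}$ with $j\ge1$. Then $\psi_a(y)\le L_at$ implies $\operatorname{dist}(y,F_j^a)<2^{1-j}$. Each $F_j^a$ is either a point or a union of cells of $E_j$ as first built. By (7), the volume function of the new series at $t$ is therefore at most
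$$5^Nv_j+4^Nqb^{-j}\le3\cdot5^NV(t).$$
For $t\ge1$ this bound is trivial.

Since $w_n>0$, some problem is open after iteration $n$. All its trials returned values at least $L_a2^{1-j^*}$. If $j^*\ge1$, then $2^{1-j^*}>\varepsilon_{An}$ by the choice of $j^*$. If $j^*=0$, this problem received no trials, because $\psi_a\le L_a$. ∎

**Corollary 1 (on the parallel complexity)** *Let the $L_a$ be known and $0<\varepsilon\le1$. Consider all series with volume function at most $3\cdot5^NV$. The least worst-case number of iterations in which a deterministic algorithm attains $z_a^*-\varphi_a^*\le L_a\varepsilon$ for all $a$ equals $T(\varepsilon)$, up to factors depending only on $N$. AGSA attains this order and satisfies (9) throughout.*

*Proof.* Theorem 2 gives the lower bound $T(\varepsilon)/A$. Theorem 1 with $r=4$, $n_0=0$, together with Remark 1, gives the upper bound $3\cdot5^NC\,T(\varepsilon)$. The initial trials take a further $\lceil2q/p\rceil$ iterations. This is at most $2T(\varepsilon)$, because $U=q$ on $[0,1]$. ∎

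## 5 Conditions of uniform convergence for the original algorithm

Call $\varphi_a$ *flat* at a global minimizer $y^*$ if $\varphi_a(y)-\varphi_a^*=o(\|y-y^*\|)$ as $y\to y^*$. This holds at every interior minimizer where $\varphi_a$ is differentiable.

**Theorem 3 (on the convergence of PGSA)** *Let PGSA satisfy (6). Additional initial trials are allowed.*

1. *Let $0<\varepsilon\le1$ and $B_1=2r+4+8/\kappa$. Then $\delta_n\le\varepsilon$ whenever*
$$n\ge n_0+1+\beta^{-1}\big(2B_1^N\,T(\varepsilon)+N\ln(1/\varepsilon)\big).$$

2. *If $p=1$ and $n\ge n_0$, the interval $J$ chosen at iteration $n+1$ satisfies $\delta_n\le K\Delta(J)$ with $K=1/\kappa$.*

3. *Let $p$ be arbitrary, and let at least one function be flat at one of its global minimizers. Then, for all large $n$, every interval $J$ chosen at iteration $n+1$ satisfies $\delta_n\le K\Delta(J)$ with $K=27^{1/N}/\kappa$.*

*In cases 2 and 3, for all large $n$, any two optimal intervals satisfy $\Delta(I)/\Delta(I')\le K\beta^{-1/N}$.*

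*Proof.* We count the iterations $n+1$ with $n\ge n_0$ and $\delta_n>\varepsilon$, separating two kinds as in the usual work and depth argument [14]. At most $1+N\beta^{-1}\ln(1/\varepsilon)$ of them have $\delta_{n+1}^N\le\theta\delta_n^N$.

In each of the others, an optimal interval with $\Delta>\delta_n/2$ remains undivided. Hence $p$ intervals $J$ are chosen, all with $\Delta(J)\ge R(J)>\kappa\delta_n/2$. By Lemma 1, $f_a-\varphi_a^*\le B_1L_a\Delta(J)$ on each of them.

Assign such a $J$ to class $i$ if $\theta^{i+1}<|J|\le\theta^i$, and put $t_i=B_1^{-N}\theta^{-i}$. Intervals of one class and one problem do not overlap, since a division multiplies length by at most $\theta$. Thus the number of intervals in class $i$ is at most
$$\theta^{-i-1}U(t_i)\le\frac{2B_1^N}{\beta}\int_{t_{i-1}}^{t_i}U(s)\,ds.$$
A nonempty class has $\theta^i>(\kappa\varepsilon/2)^N$, so $t_i\le\varepsilon^{-N}$. The integral of $U$ over each $[\sigma_k,\sigma_{k+1}]$ is at most $p$, whence

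$$S(\varepsilon):=\int_0^{\varepsilon^{-N}}U(s)\,ds\le p\,T(\varepsilon).\tag{15}$$

Summing over the classes and dividing by $p$ proves statement 1. In particular, $\delta_n\to0$.

For statement 2, Lemma 1 gives $\Delta(J)\ge R(J)\ge R(I)\ge\kappa\Delta(I)$ for every optimal $I$.

For statement 3, let $x^*$ be a preimage of the flat minimizer. Let $I_0\supset I_1\supset\dots$ be successive intervals containing $x^*$, and let $I_g$ be created at iteration $n_g$. Fix an integer $d\ge3$ such that $G=2^{d-1}/p\ge1$ and $\theta^G\le1/18$.

On $I_g$ we have $f_a-\varphi_a^*=o(\Delta(I_g))$ as $g\to\infty$. Moreover, $\mu_a$ is bounded away from zero by (6), or equals 1 if $H_a=0$. By (3) and (4), a descendant $J$ of $I_g$ of depth $e\le d+1$ therefore satisfies, uniformly during its existence,
$$|J|=(1+o(1))2^{-e}|I_g|,\qquad R(J)=(1+o(1))\Delta(J).$$
Let $g$ be large. Among these descendants, smaller depth means larger characteristic. So one of depth $e+1$ is chosen only together with all those of depth $e$ still present. By induction, the depths present in $I_g$ differ by at most one after every iteration from $n_g$ to $n_{g+d+1}$. This has two consequences.

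First, while $I_{g+d}$ exists, $I_g$ contains at least $2^{d-1}\ge p$ intervals, all of depth at most $d+1$. Their characteristics are at least $(|I_{g+d}|/3)^{1/N}$. Hence, for all large $h$,

$$|J|\ge|I_h|/3\quad\text{if }J\text{ is chosen at iteration }n+1,\quad n_h\le n<n_{h+1}.\tag{16}$$

Second, put $h=g+d-2$. None of the $2^{d-1}$ descendants of depth $d-1$ has been divided after iteration $n_h$, and all have been divided after iteration $n_{h+3}$. Thus at least $G$ iterations in between choose an interval with $R\le\Delta(I_h)$. By Lemma 1, each of these iterations divides every optimal interval with $\kappa\Delta>\Delta(I_h)$. Therefore
$$\delta_{n_{h+3}}^N\le\max\{\delta_{n_h}^N/18,\ \kappa^{-N}|I_h|\}.$$
Since $|I_{h+3}|\ge|I_h|/9$, the ratios $u_h=\delta_{n_h}^N/|I_h|$ satisfy $u_{h+3}\le\max\{u_h/2,\,9\kappa^{-N}\}$. So $u_h\le9\kappa^{-N}$ for all large $h$. Together with (16), this proves statement 3.

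Finally, since $\delta_n\to0$, for large $n$ each optimal $I'$ was cut from an interval $J$ at an iteration where the bound in statement 2 or 3 applies. Then $\Delta(I')\ge\beta^{1/N}\Delta(J)\ge\beta^{1/N}\delta_n/K$. ∎

*Remark 3.* The constant $1/\kappa$ in statement 2 cannot be lowered. Let $N=1$, $H\ge1$, $r>2H$ and $t=2/(H+2)$. Let $f_1$ be piecewise linear through the points
$$(0,0),\quad(1-t,\,1-t),\quad(1-t/2,\,0),\quad(1,\,1-t),$$
with an additional initial trial at $1-t$. Then $H_1=H$, and (6) holds with $\kappa=1-2H/r$. Until the optimal interval $[1-t,1]$ is divided, $\mu_1=1$ and its characteristic is $\kappa t$. Let $f_2$ be constant, with an initial interval slightly longer than $\kappa t$. This optimal interval is chosen earlier, so the ratio is arbitrarily close to $1/\kappa$.

For $r=100$ and $H=12$, condition (11) of [1] holds, while $1/\kappa>1.3$ and $((r+1)/(r-1))^2<1.05$. Thus the constant of [1] is not valid at every step.

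Without flatness, the assertion of [1, Remark 5] fails.

**Theorem 4 (on the loss of uniformity)** *Let $N=1$ and $r>2$. There are two convex piecewise linear 1-Lipschitz functions and a number $p_0$ such that the following holds for every $p\ge p_0$. PGSA satisfies (6) with $n_0=1$, but the ratio of the lengths of the two optimal intervals tends to infinity geometrically. So do the ratio of the errors $z_a^*-\varphi_a^*$ and the ratio of the distances from the best trial points to the minimizers. For $r>8$, condition (11) of [1] holds as well.*

*Proof.* For $\alpha\in\{1,1/2\}$ define $\rho\in(0,1/2)$ by
$$\frac{(1-2\rho)(1+\rho)}{1-\rho}=\frac\alpha r.$$
The left side equals $1-2\rho^2/(1-\rho)$ and decreases strictly from 1 to 0. So the two values of $\alpha$ give different $\rho$. Put $\tau=\rho/(1+\rho)$. Let $f(x)=\alpha|x-\tau\beta|$ on $[0,\beta]$, and continue $f$ with slope 1 on $[\beta,1]$.

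The first trial falls at $\beta$, and from then on $\mu=H=1$. This gives (6) with $\kappa=1-2/r$. It also gives condition (11) of [1], which here reads $r\mu>8$, when $r>8$.

Rescale the optimal interval $J_1=[0,\beta]$ to $[0,1]$, so that the minimizer is at $\tau$. Formula (3) gives the point $1/2-\alpha(1-2\tau)/(2r)=\rho$. Its distance from the minimizer is $\rho-\tau=\rho\tau$, so the configuration repeats in mirror image. The successive optimal intervals therefore have lengths $|J_k|=\beta\rho^{k-1}$. While $J_k$ is present, the best trial point is at distance $\tau|J_k|$ from the minimizer and has value $\alpha\tau|J_k|$.

It remains to show that both optimal intervals are divided at every iteration. We prove by induction that, for large $p$, every interval with $R>0$ is divided at once. Suppose that this was so in the first $n$ iterations.

Let $Q_k$ be the part cut off when $J_k$ was formed. On $Q_k$ the function is affine and at least $\alpha\tau|J_k|$, and $|Q_k|\le|J_k|/\beta$. Let $I\subset Q_k$ have $R(I)>0$ after iteration $n$. Its ancestors in $Q_k$ have the same slope, greater length and no greater minimum, and $z^*$ was no smaller in their time. By (4) they had positive characteristics and were divided at once. Hence $I$ has depth $n-k$ in $Q_k$, and (4) gives
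$$\frac{\theta^{n-k}|J_k|}{\beta}\ge|I|>\frac{4\alpha\tau}{r}\,|J_k|\,(1-\rho^{n-k}).$$
This forces $n-k\le e_0$ for an integer $e_0$ depending only on $r$. Each problem thus has at most $2^{e_0+1}$ intervals with $R>0$. For $p\ge p_0=2^{e_0+2}$, all of them are chosen at iteration $n+1$. ∎

## 6 Results for model problems

Let $0<\varepsilon\le1$ and $P=p/q$. By Remark 1, it suffices to know $V$ up to constant factors. The constants implied by $\asymp$ depend only on these factors and on $N$.

*At most one processor per problem.* By Fubini's theorem,
$$S(\varepsilon)=\sum_{a=1}^q\int_D\max\{\varepsilon,(\varphi_a(y)-\varphi_a^*)/L_a\}^{-N}dy,$$
which is equivalent to the sum of the normalized integrals of [8,9]. If $P\le1$, then (7) gives $\sigma_1\le1$ and $\sigma_{k+1}\le2\sigma_k$ for $k\ge1$. Hence $U(\sigma_k)\le U(s/2)$ on $[\sigma_k,\sigma_{k+1}]$ for all $k\ge0$, and so $p(T-1)\le2S$. Since $S\ge q\ge p$, this and (15) yield
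$$S(\varepsilon)/p\le T(\varepsilon)\le3S(\varepsilon)/p.$$
The speedup is thus linear. Also $T(\varepsilon)\ge N\log_2(1/\varepsilon)$, so in this range Theorem 3 bounds the iterations of PGSA after $n_0$ by a multiple of $T(\varepsilon)$, with a factor depending on $N$, $r$ and $\kappa$.

*Sharp minima.* Let $\varphi_a(y)-\varphi_a^*\ge cL_a\|y-y_a^*\|$ for all $a$, with $c>0$. Then $V(t)\asymp q\min\{1,t\}^N$. For this model and $P\ge1$, recursion (8) gives $\sigma_k=P(1+P)^{k-1}$, so
$$T(\varepsilon)\asymp1+\frac{\ln(1/\varepsilon)}{\ln(1+P)}.$$
PGSA with the standard start has $\delta_n^N\ge\beta^n$ for every $p$. To reach $\delta_n\le\varepsilon$ for small $\varepsilon$, it therefore needs more iterations than AGSA by a factor of order at least $\ln(1+P)$.

*Quadratic minima.* Let $V(t)\asymp q\min\{1,t\}^{N/2}$ and $\varepsilon^{-N/2}\ge P\ge4$. For this model the numbers $u_k=\sigma_k/P^2$ satisfy $u_1=1/P$ and $u_{k+1}=u_k+\sqrt{u_k}$. While $u_k\le1$ we have $\sqrt{u_k}\le u_{k+1}\le2\sqrt{u_k}$. Once $u_k\ge1/4$, each step increases $\sqrt{u_k}$ by an amount between $1/3$ and $1/2$. Therefore
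$$T(\varepsilon)\asymp\varepsilon^{-N/2}/P+\log_2\log_2P.$$
The second term cannot be obtained by dividing the sequential complexity by $p$.

## 7 Conclusions

Apportioning the processors among the intervals gives two-sided uniform convergence with constant 2, for any numbers of problems and processors, once the estimates have stabilized at values satisfying (6). Recursion (8) bounds the common accuracy. For known Lipschitz constants it also determines the deterministic worst-case parallel complexity, up to factors depending on the dimension. Under (6), the original algorithm converges uniformly on one processor, and on several if one function has a flat global minimizer, but not in general.

For unknown Lipschitz constants, (6) remains an assumption, as in [1], and no bound on $n_0$ is claimed. The constants in the rates grow exponentially with $N$. Randomized algorithms and finite approximations of the Peano curve have not been treated.
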